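# The Exact Angular Basin for Latent-Variable Gaussian Graphical Model Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent-variable Gaussian graphical model has a sparse-minus-low-rank precision matrix. Scaled gradient descent recovers both parts at a local rate that is free of the latent eigenvalues, but its guaranteed basin and noise tolerance shrink with the weakest one. We remove this dependence under the same two model assumptions. The initializer only has to supply a subspace within an angle of order $\sqrt{\gamma_\star}$ of the latent subspace, where $\gamma_\star$ is the transversality constant. An accelerated method then converges linearly to statistical accuracy from any initial matrices and at any noise level. Its iteration bound is of the order of the fourth root of the previous one. We also find the largest admissible angle, which for $\gamma_\star<1-1/\sqrt2$ equals $\frac12\arcsin\sqrt{2\gamma_\star(2-\gamma_\star)}$. Below this angle, a method with polynomial-time iterations converges linearly. Above it, no procedure can succeed, even from the true covariance.

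## 1 Introduction

In a Gaussian graphical model, conditional independence is read from the zeros of the precision matrix. Marginalizing a few hidden variables fills in those zeros and leaves the observed precision

$$\Theta^\star=S^\star-L^\star,\qquad L^\star\succeq0,\qquad \operatorname{rank}L^\star=r_\star\ge1, \tag{1}$$

where the sparse matrix $S^\star$ carries the graph. Chandrasekaran et al. (2012) separated the two parts by convex programming. Xu et al. (2017) replaced that program by factored gradient descent with hard thresholding.

The closest result to ours is Theorem 1 of Anonymous (2027), which brings the ScaledGD method of Tong et al. (2021) to this model. It assumes $mI\preceq\Theta^\star\preceq MI$, a transversality constant $\gamma_\star>0$, and an initializer with the correct support and rank. Its contraction factor does not involve the spectrum of $L^\star$. However, the initial error and the noise must be small relative to both the least positive eigenvalue $\sigma_\star$ of $L^\star$ and the weakest edge $\beta_{\min}$. The local theorems of Xu et al. (2017) and Zhang et al. (2023) also have radii that vanish with $\sigma_\star$.

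This restriction is most severe for ill-conditioned models. If $L^\star$ has eigenvalues $1$ and $\epsilon$, the initializer must already know the *strong* direction to accuracy $\epsilon$. The sample size must also grow like $\epsilon^{-2}$ before any error bound applies.

Guarantees without a local condition use other hypotheses. These include irrepresentability (Chandrasekaran et al., 2012; Peng and Shen, 2026), a null space property (Kümmerle et al., 2026), and bounds on the leverage of the unobserved entries (Saunderson et al., 2012; Liu et al., 2021). Transversality with a small constant does not make the decomposition unique, so some initial information is necessary. We determine how much, in terms of the largest principal angle $\phi_0$ between an initial subspace, the *anchor*, and the range of $L^\star$. Our contributions are:

1. For every $\gamma_\star>0$, we prove linear convergence with no dependence on $\sigma_\star$ or $\beta_{\min}$ and no restriction on the noise. The rate and the statistical multiplier also improve (Theorem 1).
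2. We extend linear convergence to every angle below an explicit critical value $\phi_\star$ (Theorem 2).
3. We show that recovery is impossible in general above $\phi_\star$ (Theorem 3).

The table compares the bounds up to absolute constants. Here $\kappa=M/m$, $d_0$ is the initial Frobenius error, $\zeta$ is the noise level, and $\varepsilon$ is a relative margin to the critical angle.

| | Anonymous (2027) | Theorem 1 | Theorem 2 |
|---|---|---|---|
| Start | $d_0\lesssim\min\{\gamma_\star\sigma_\star/\kappa^2,\beta_{\min}\}$ | $\phi_0\lesssim\sqrt{\gamma_\star}$ | $\phi_0<\phi_\star$ (exact) |
| Noise | $\zeta\lesssim\gamma_\star^{5/2}\sigma_\star/(\kappa^3M^2)$ | any | any |
| Gradients per halving of the error | $\kappa^4/\gamma_\star^2$ | $\kappa/\sqrt{\gamma_\star}$ | $\kappa^2/(\varepsilon^2\gamma_\star)$ |
| Noise multiplier | $\kappa M^2/\gamma_\star^{3/2}$ | $M^2/\gamma_\star$ | $M^2/(\varepsilon^2\gamma_\star)$ |

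Our algorithms differ from ScaledGD in that they use the anchor throughout the run. Several ingredients have precedents. Eftekhari et al. (2018) use principal angles as prior information in matrix completion. Algorithm 1 is related to tangent-space Gauss–Newton methods (Luo et al., 2024). Algorithm 2 combines reweighted least squares (Fornasier et al., 2011) with matrix multiplicative weights (Tsuda et al., 2005). Learning weights that certify the progress of each step follows Kelner et al. (2023).

**Organization and notation.** Section 2 gives the algorithms, Section 3 the guarantees, and Section 4 their consequences. Proofs are in the appendices. Unmarked matrix norms are Frobenius norms. We write $\operatorname{sym}X=(X+X^\top)/2$, $X^\dagger$ for the pseudoinverse, and $[X]_+$ for projection onto the positive semidefinite cone. The projector onto the range of $L^\star$ is $P_\star$, and $Q_\star=I-P_\star$.

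## 2 The Estimator and Two Algorithms

### 2.1 Penalized likelihood

As in Anonymous (2027), we work after support identification. We are given a symmetric set $\Omega$ of off-diagonal positions that contains the edges of $S^\star$. Let $\mathcal M_\Omega$ be the space of symmetric matrices supported on $\Omega$ and the diagonal, let $\mathcal P_\Omega$ project onto it, and put $s_{\rm tot}=|\Omega|+p$.

Let $\psi(x)=-\log x$ on $[m,M]$. Outside this interval, continue $\psi$ by its second-order Taylor polynomial at the nearer endpoint. For the sample covariance $\widehat\Sigma$, define

$$\ell_n(\Theta)=\langle\widehat\Sigma,\Theta\rangle+\operatorname{tr}\psi(\Theta),\qquad \nabla\ell_n(\Theta)=\widehat\Sigma+\psi'(\Theta).$$

This is the Gaussian loss when $mI\preceq\Theta\preceq MI$. It is finite everywhere, so no feasibility search is needed.

Both algorithms take a trace penalty $\tau\ge0$, the orthogonal projector $P_0$ onto the anchor, and arbitrary $S_0\in\mathcal M_\Omega$ and $L_0\succeq0$.

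### 2.2 Anchored tangent steps

Write matrices in blocks relative to the anchor and its complement. Nearby subspaces are then ranges of matrices $\binom{I}{F}$. The first algorithm fits the slope $F$ to the current iterate, using only directions in which the slope is small.

**Algorithm 1.** Set $\theta=\sqrt{\gamma_\star}/240$. For $t=0,1,\dots$, with $L=L_t$:

1. Let $\Pi$ be the spectral projector of $L_{21}^\top L_{21}-4\theta^2L_{11}^2$ for its nonpositive eigenvalues. Set $F=L_{21}\Pi(L_{11}\Pi)^\dagger$.
2. Let $Q$ project onto the orthogonal complement of the range of $\binom IF$.
3. Obtain $(S_{t+1},L_{t+1})$ by running $\lceil42\kappa/\sqrt{\gamma_\star}\rceil$ accelerated proximal gradient (FISTA) steps of size $m^2/3$, started at $(S_t,L_t)$, on
$$\min_{S\in\mathcal M_\Omega,\ L\succeq0}\ \ell_n(S-L)+\frac{\|QLQ\|^2}{2M^2}+\tau\operatorname{tr}L. \tag{2}$$

Each gradient step costs $O(p^3)$, the same order as a ScaledGD step.

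### 2.3 Reweighted steps

To reach the critical angle, we replace $\|QLQ\|^2$ by a learned quadratic form. Fix $a,\varepsilon\in(0,1]$ and set

$$c=\sqrt{1-a},\qquad J_0=2P_0-I,\qquad N=c^2I-cJ_0.$$

Let $L$ be symmetric, and let $\Lambda=\sum_lA_l\langle A_l,\cdot\rangle$ be a positive definite operator on $\mathcal M_\Omega$, with all $A_l\in\mathcal M_\Omega$. Define

$$H=L^2+\sum_lA_l^2,\qquad V=LNL+\sum_lA_lNA_l.$$

The $A_l$ span a space that contains $I$, so $H\succ0$. Solve $YH+HY=2L$ and put $W=I-YHY$. Let $\Pi_+$ be the spectral projector of $V$ for its positive eigenvalues. Then

$$\mathcal K[X]=\operatorname{sym}(aWX+NX\Pi_+)+\tfrac a2X \tag{3}$$

defines a self-adjoint operator $\mathcal K=\mathcal K(L,\Lambda)$ on symmetric matrices. Write $\mathcal K^\Omega$ for its compression to $\mathcal M_\Omega$.

**Algorithm 2.** Set $h=\varepsilon/100$, $\eta=m^2/3$, $\alpha=h/(16\kappa^2)$ and $\varrho=h^2a/(4\kappa^2)$. For $t=0,1,\dots$:

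1. Set $e_t=(1-\varrho)^tM+M^2\tau$ and $\lambda=(\varrho e_t)^2/s_{\rm tot}$.
2. For $j=0,1,\dots$, compute
$$\Lambda_j=\lambda\exp\Big(h\sum_{i<j}\big((1+h)a\,\mathrm{Id}-\mathcal K_i^\Omega\big)\Big),\qquad \mathcal K_j=\mathcal K(L_t,\Lambda_j).$$
Stop at the first $k\ge1$ for which $\bar{\mathcal K}=k^{-1}\sum_{j<k}\mathcal K_j$ satisfies $\bar{\mathcal K}^\Omega\succeq a\,\mathrm{Id}$.
3. With $\bar Z=\bar{\mathcal K}[L_t]-\frac a2L_t$ and $G_n=\nabla\ell_n(S_t-L_t)$, set
$$S_{t+1}=S_t-\eta\mathcal P_\Omega G_n,\qquad L_{t+1}=[L_t+\eta G_n-\eta\tau I-\alpha\bar Z]_+.$$

An inner step costs $O(s_{\rm tot}^3)$, which is $O(p^3)$ at bounded average degree.

## 3 Convergence Without Latent-Eigenvalue Dependence

### 3.1 Assumptions and error measures

We use the two model assumptions of Anonymous (2027). The projection onto the tangent space at $L^\star$ is $\mathcal P_{\mathcal T_\star}X=X-Q_\star XQ_\star$.

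**Assumption 1 (Precision conditioning).** $mI\preceq\Theta^\star\preceq MI$ with $m>0$.

**Assumption 2 (Transversality).** $\|\mathcal P_\Omega\mathcal P_{\mathcal T_\star}\|_{\rm op}\le1-\gamma_\star$ with $\gamma_\star\in(0,1]$.

Put $g_\star=\gamma_\star(2-\gamma_\star)\ge\gamma_\star$. Assumption 2 is equivalent to

$$\|Q_\star AQ_\star\|^2\ge g_\star\|A\|^2\qquad\text{for all }A\in\mathcal M_\Omega. \tag{4}$$

The matrix error and the anchor angle $\phi_0\in[0,\pi/2]$ are defined by

$$d_t^2=\|S_t-S^\star\|^2+\|L_t-L^\star\|^2,\qquad \sin\phi_0=\|P_0-P_\star\|_{\rm op}.$$

Let $E=\widehat\Sigma-(\Theta^\star)^{-1}$, $u=\max_{ij}|E_{ij}|$, $v=\|E\|_{\rm op}$, and

$$\zeta_\tau=\sqrt{s_{\rm tot}}\,u+2\sqrt{r_\star}\,\tau.$$

At $\tau=v$ this is the noise level $\zeta$ of Anonymous (2027).

### 3.2 Convergence guarantees

**Theorem 1 (Eigenvalue-free optimization–statistical bound).** *Suppose that Assumptions 1–2 hold, $\tau\ge v$, and $\tan\phi_0\le\sqrt{\gamma_\star}/240$. From any $S_0\in\mathcal M_\Omega$ and $L_0\succeq0$, Algorithm 1 satisfies, for all $t\ge0$,*

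$$d_{t+1}\le\frac{d_t}2+\frac{23M^2}{2\gamma_\star}\zeta_\tau,\qquad\text{and hence}\qquad d_t\le2^{-t}d_0+\frac{23M^2}{\gamma_\star}\zeta_\tau. \tag{5}$$

Theorem 1 covers every instance of the earlier theorem. That result requires $d_0\le R/2$ for a radius $R$ with $R/2\le\gamma_\star\sigma_\star/(724\kappa^2)$. If the anchor is the range of its rank-$r_\star$ initializer $L_0$, then

$$\sin\phi_0\le\frac{\|(I-P_0)L^\star\|_{\rm op}}{\sigma_\star}\le\frac{d_0}{\sigma_\star}\le\frac{\gamma_\star}{724\kappa^2},$$

which implies our angle condition. The earlier noise multiplier is $512\sqrt2\,\kappa M^2\gamma_\star^{-3/2}$.

For $\gamma_\star\le1-1/\sqrt2$, define the critical angle

$$\phi_\star=\tfrac12\arcsin\sqrt{2\gamma_\star(2-\gamma_\star)}.$$

It is asymptotic to $\sqrt{\gamma_\star}$ as $\gamma_\star\to0$.

**Theorem 2 (Convergence up to the critical angle).** *Suppose that Assumptions 1–2 hold and $\tau\ge v$.*

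- *If $\gamma_\star\le1-1/\sqrt2$, assume $\phi_0\le\phi<\phi_\star$ and set $a=g_\star+\frac12\sin^22\phi$.*
- *Otherwise, allow any anchor and set $a=1$.*

*Put $\varepsilon=2g_\star/a-1\in(0,1]$. From any $S_0\in\mathcal M_\Omega$ and $L_0\succeq0$, Algorithm 2 satisfies, for all $t\ge0$,*

$$d_t\le\Big(1-\frac{\varepsilon^2\gamma_\star}{4\cdot10^4\kappa^2}\Big)^t\max\{d_0,M\}+\frac{10^4M^2}{\varepsilon^2\gamma_\star}\zeta_\tau. \tag{6}$$

*Each inner loop stops after $O\big(\varepsilon^{-2}\gamma_\star^{-1}\log\frac{p\kappa(1+d_0/M)}{\varepsilon\gamma_\star}\big)$ steps.*

The main content is the first case, where the decomposition need not be unique. The second case is a by-product in which $N=0$. It is akin to the coherence threshold $1/2$ of Saunderson et al. (2012).

**Theorem 3 (The critical angle is exact).** *Let $\gamma_\star<1-1/\sqrt2$ and $\phi_\star<\phi\le\pi/4$. For every sufficiently large $p$ divisible by four and every $\sigma\in(0,1]$, there are two rank-two models and an anchor such that:*

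- *both models have the same precision matrix and the same graph $\Omega$, with $\beta_{\min}\ge4/p$;*
- *both satisfy Assumptions 1–2 with $m=1$, $M=4$ and this $\gamma_\star$, and their nonzero latent eigenvalues equal $\sigma$;*
- *the anchor is at angle $\phi$ from both latent subspaces;*
- *the two pairs $(S,L)$ are at distance $2\sqrt2\,\sigma\sin2\phi$.*

*Hence no procedure given the true covariance, the graph, the rank and the anchor recovers both models.*

The basin of Theorem 1 is therefore optimal up to an absolute constant. Letting $\sigma\to0$ gives a second consequence. For $\gamma_\star<1-1/\sqrt2$, no method has a Frobenius basin whose radius is independent of $\sigma_\star$. This is why we measure the initial information by an angle.

## 4 Initialization and Statistical Consequences

An anchor can come from prior knowledge or from the data. In the second case signal strength still matters, but only through an operator-norm condition. Let $k_\Omega$ be the spectral norm of the zero-one matrix that marks $\Omega$ and the diagonal. It is at most $\sqrt{s_{\rm tot}}$, and also at most the maximum degree plus one.

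**Proposition 4 (Spectral anchor).** *Let a symmetric pilot $\widehat\Theta$ satisfy $\|\widehat\Theta-\Theta^\star\|_{\rm op}\le\delta_{\rm op}$ and $\max_{ij}|\widehat\Theta_{ij}-S^\star_{ij}|\le q$. The leading $r_\star$-dimensional eigenspace of $\mathcal P_\Omega\widehat\Theta-\widehat\Theta$ has $\sin\phi_0\le2(k_\Omega q+\delta_{\rm op})/\sigma_\star$.*

This is the initializer of Xu et al. (2017) and Anonymous (2027). It now suffices that $k_\Omega q+\delta_{\rm op}\lesssim\sqrt{\gamma_\star}\,\sigma_\star$. The latter paper requires $\sqrt{r_\star}(\sqrt{s_{\rm tot}}\,q+\delta_{\rm op})\lesssim\gamma_\star^{3/2}\sigma_\star/\kappa^3$. Directions too weak to initialize can be left out of the anchor.

**Corollary 5 (Incomplete anchor).** *Write $L^\star=L'+L''$, where $L'$ keeps the $r\ge1$ leading eigenpairs. If the angle condition of Theorem 1 holds for a rank-$r$ anchor and the range of $L'$, then the bound on $d_t$ in (5) holds with the extra term $8\|L''\|/\sqrt{\gamma_\star}$.*

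For $n$ independent centered Gaussian observations, put $x_1=\log(4p^2/\delta)/n$ and $x_2=(p\log9+\log(4/\delta))/n$. Lemma 3 of Anonymous (2027) states that, with probability at least $1-\delta$,

$$u\le u_\delta=\tfrac2m(\sqrt{x_1}+x_1),\qquad v\le v_\delta=\tfrac4m(\sqrt{x_2}+x_2).$$

**Corollary 6 (Statistical error).** *Suppose that Assumptions 1–2 and the angle condition of Theorem 1 hold on this event, and take $\tau=v_\delta$. For every $n\ge1$, with probability at least $1-\delta$, Algorithm 1 satisfies, for all $t$,*

$$d_t\le2^{-t}d_0+\frac{23M^2}{\gamma_\star}\big(\sqrt{s_{\rm tot}}\,u_\delta+2\sqrt{r_\star}\,v_\delta\big).$$

For $\delta=1/p$, $n\gtrsim p$ and fixed $(m,M,\gamma_\star)$, the statistical term has the usual order $\sqrt{s_{\rm tot}\log p/n}+\sqrt{r_\star p/n}$. The anchor may depend on the same data.

The structural conclusions of the earlier theorem also carry over. Its hypotheses give $d_0\le R/2$ and $724M^2\zeta/\gamma_\star\le R/2$, with $R\le\min\{\beta_{\min}/4,\sigma_\star/8,m/(4\sqrt2)\}$. With $\tau=v$, the recursion in (5) keeps $d_t\le R/2$. So every $S_t$ has the correct signed support and $S_t-L_t\succeq3mI/4$. Moreover, $L_t$ has exactly $r_\star$ eigenvalues above $\sigma_\star/2$.

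## 5 Conclusion and Discussion

Under transversality, a single angle determines whether an initial subspace guarantees recovery. Given such a subspace, the latent eigenvalues play no role in the basin, the rate or the error bound.

Some limitations remain. We assume a known transversal superset of the graph, and the algorithms take $m$, $M$, $\gamma_\star$ and a noise bound as inputs. Algorithm 2 also needs an angle bound, and it is slower than Algorithm 1. We do not know whether the accelerated rate extends to the critical angle. The results are theoretical, and we report no simulations.

## A Notation

For $x=(S,L)$ with $S\in\mathcal M_\Omega$, write $x^\star=(S^\star,L^\star)$ and

$$A=S-S^\star,\qquad D=L-L^\star,\qquad \Xi=A-D,\qquad d=\|x-x^\star\|.$$

The population loss is $\ell=\ell_n-\langle E,\cdot\rangle$, so $\nabla\ell(\Theta^\star)=0$. Put $G=\nabla\ell(S-L)$. We collect the noise, penalty and constraints in the convex function

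$$\mathcal R(S,L)=\langle E,S-L\rangle+\tau\operatorname{tr}L\qquad(S\in\mathcal M_\Omega,\ L\succeq0),$$

with $\mathcal R=+\infty$ elsewhere.

## B Proofs of Supporting Lemmas

### B.1 Likelihood and noise

**Lemma 7.** *The loss $\ell$ is $M^{-2}$-strongly convex and has an $m^{-2}$-Lipschitz gradient. Moreover, $\langle G,\Xi\rangle\ge\max\{M^{-2}\|\Xi\|^2,\,m^2\|G\|^2\}$.*

*Proof.* Let $(y_i)$ and $(z_j)$ be orthonormal eigenbases of symmetric matrices $\Theta$ and $\Theta'$. Then

$$y_i^\top\big(\psi'(\Theta)-\psi'(\Theta')\big)z_j=c_{ij}\,y_i^\top(\Theta-\Theta')z_j,$$

where $c_{ij}\in[M^{-2},m^{-2}]$ is a divided difference of $\psi'$. All claims follow by expanding in the orthonormal basis $(y_iz_j^\top)$. ∎

**Lemma 8.** *If $\tau\ge v$, then $\mathcal R$ has a subgradient $\xi$ at $x^\star$ with $\|\xi\|\le\zeta_\tau$.*

*Proof.* Take $\xi=(\mathcal P_\Omega E,\ \mathcal P_{\mathcal T_\star}(\tau I-E))$. For feasible $x$,

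$$\mathcal R(x)-\mathcal R(x^\star)-\langle\xi,x-x^\star\rangle=\langle Q_\star(\tau I-E)Q_\star,L\rangle\ge0.$$

The first component of $\xi$ has norm at most $\sqrt{s_{\rm tot}}\,u$. The second has squared norm

$$\|\tau P_\star-P_\star EP_\star\|^2+2\|Q_\star EP_\star\|^2\le2r_\star\tau^2+2\|EP_\star\|^2\le4r_\star\tau^2.\qquad∎$$

### B.2 Anchored tangent geometry

The usual bound on the distance from $L^\star$ to a nearby tangent space is of order $\|D\|^2/\sigma_\star$. The next lemma replaces it by a bound with no eigenvalue.

**Lemma 9.** *Suppose $\tan\phi_0\le\theta\le1/240$. For any symmetric $L$, the projector $Q$ of Algorithm 1 satisfies*

$$\|Q-Q_\star\|_{\rm op}\le3\theta,\qquad \|QL^\star Q\|\le16\theta\|D\|.$$

*Proof.* The angle condition gives $L^\star=\binom I{F_\star}L^\star_{11}\binom I{F_\star}^{\!\top}$ with $\|F_\star\|_{\rm op}\le\theta$. Hence

$$e:=\|L_{21}-F_\star L_{11}\|=\|D_{21}-F_\star D_{11}\|\le\sqrt{1+\theta^2}\,\|D\|.$$

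By the definition of $\Pi$, every vector $z$ satisfies $\|L_{21}\Pi z\|\le2\theta\|L_{11}\Pi z\|$. Thus $\|F\|_{\rm op}\le2\theta$. Also $\ker(L_{11}\Pi)\subseteq\ker(L_{21}\Pi)$, so $FL_{11}\Pi=L_{21}\Pi$.

For the complementary projector $\Pi'=I-\Pi$,

$$2\theta\|L_{11}\Pi'\|\le\|L_{21}\Pi'\|\le\theta\|L_{11}\Pi'\|+e.$$

Therefore $\theta\|L_{11}\Pi'\|\le e$ and $\|L_{21}\Pi'\|\le2e$, which give $\|L_{21}-FL_{11}\|\le4e$. Consequently,

$$\|(F_\star-F)L_{11}^\star\|=\|(L_{21}-FL_{11})-(D_{21}-FD_{11})\|\le4e+\sqrt{1+4\theta^2}\,\|D\|\le5.1\|D\|.$$

Let $C=(-F,\ I)$. Then $Q=C^\dagger C$, $\|C^\dagger\|_{\rm op}\le1$, and $C\binom I{F_\star}=F_\star-F$. So

$$\|QL^\star Q\|\le\|(F_\star-F)L^\star_{11}(F_\star-F)^\top\|\le3\theta\cdot5.1\|D\|.$$

Finally, $Q$ and $Q_\star$ have equal rank, so $\|Q-Q_\star\|_{\rm op}=\|QP_\star\|_{\rm op}\le\|F_\star-F\|_{\rm op}\le3\theta$. ∎

### B.3 The anchor matrix and the weight

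**Lemma 10.** *Under the hypotheses of Theorem 2,*

$$Q_\star\preceq aI+N,\qquad -P_\star NP_\star\succeq\tfrac\varepsilon2P_\star N^2P_\star.$$

*Proof.* If $a=1$, then $N=0$ and both claims hold. Otherwise $\phi_0<\pi/4$ and $\sin^22\phi_0\le(1-\varepsilon)a$. So $c_0=\cos2\phi_0$ satisfies $c_0^2-c^2\ge\varepsilon a$, and hence $c_0-c\ge\varepsilon a/2$. With $J_\star=2P_\star-I$,

$$J_0J_\star+J_\star J_0=2I-4(P_0-P_\star)^2\succeq2c_0I. \tag{7}$$

It follows that $(2cJ_0-J_\star)^2\preceq(1+4c^2-4cc_0)I\preceq I$. Thus $2cJ_0-J_\star\preceq I$, which says $Q_\star\preceq I-cJ_0=aI+N$.

Compressing (7) by $P_\star$ gives $P_\star J_0P_\star\succeq c_0P_\star$. Hence $-P_\star NP_\star\succeq\frac\varepsilon2caP_\star$. Since $N^2=c^2(aI+2N)$, we also have $P_\star N^2P_\star\preceq caP_\star$. ∎

**Lemma 11.** *In the construction (3), let $\Phi=\operatorname{tr}\Lambda=\sum_l\|A_l\|^2$. Then:*

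1. $0\preceq W\preceq I$ *and* $0\preceq\mathcal K\preceq2\,\mathrm{Id}$;
2. $\langle W,H\rangle\ge\Phi$;
3. $\langle Q_\star,H\rangle+\langle W,L^{\star2}\rangle\le\Phi+\|D\|^2$.

*Proof.* (1) The bound on $W$ is a form of the inequality of Corach et al. (1990), which we verify directly. Since $Y=2\int_0^\infty e^{-sH}Le^{-sH}ds$,

$$YH^{1/2}=2\int_0^\infty H^{1/2}e^{-sH}\,(H^{-1/2}L)\,H^{1/2}e^{-sH}\,ds.$$

We have $\|H^{-1/2}L\|_{\rm op}\le1$ and $2\int_0^\infty He^{-2sH}ds=I$. Testing against unit vectors and applying Cauchy–Schwarz gives $\|YH^{1/2}\|_{\rm op}\le1$. So $0\preceq W\preceq I$.

Next,

$$\langle\mathcal K[X],X\rangle=a\langle W,X^2\rangle+\langle\Pi_+,XNX\rangle+\tfrac a2\|X\|^2,$$

and the eigenvalues of $N$ lie in $\{c^2-c,\,c^2+c\}$. The bounds on $\mathcal K$ follow from $c-c^2\le a/2$ and $3a/2+c+c^2\le2$.

(2) In an eigenbasis of $H$, with eigenvalues $h_i$,

$$\langle YHY,H\rangle=\sum_{i,j}\frac{4h_ih_j}{(h_i+h_j)^2}L_{ij}^2\le\|L\|^2=\operatorname{tr}H-\Phi.$$

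(3) Since $L^\star Q_\star=0$ and $\operatorname{sym}(HY)=L$,

$$\begin{aligned}\langle Q_\star,H\rangle&=\|H^{1/2}(I-YL^\star)Q_\star\|^2\le\|H^{1/2}(I-YL^\star)\|^2\\&=\operatorname{tr}H-2\langle L,L^\star\rangle+\langle I-W,L^{\star2}\rangle=\Phi+\|D\|^2-\langle W,L^{\star2}\rangle.\qquad∎\end{aligned}$$

## C Proof of Theorem 1

Fix $t$ and the corresponding projector $Q$.

**Curvature.** For $w=(w_S,w_L)$ with $w_S\in\mathcal M_\Omega$, put $|w|_Q^2=\|w_S-w_L\|^2+\|Qw_LQ\|^2$. By (4) and Lemma 9,

$$(\sqrt{\gamma_\star}-6\theta)\|w_S\|\le\|Qw_SQ\|\le\sqrt2\,|w|_Q.$$

So $\|w_S\|\le1.5|w|_Q/\sqrt{\gamma_\star}$ and $\|w_L\|\le2.5|w|_Q/\sqrt{\gamma_\star}$. Together these give

$$\|w\|\le3|w|_Q/\sqrt{\gamma_\star}. \tag{8}$$

The objective in (2) is $f+\mathcal R$, where $f(S,L)=\ell(S-L)+\|QLQ\|^2/(2M^2)$. By Lemma 7 and (8), it is $\gamma_\star/(9M^2)$-strongly convex. Its smooth part has a $3m^{-2}$-Lipschitz gradient.

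**The exact minimizer.** Let $\hat x$ solve (2) and set $w=\hat x-x^\star$. Monotonicity of $\partial\mathcal R$ gives $\langle\nabla f(\hat x)+\xi,w\rangle\le0$, with $\xi$ from Lemma 8. Since $\nabla f(x^\star)=(0,M^{-2}QL^\star Q)$,

$$M^{-2}|w|_Q^2\le\langle\nabla f(\hat x)-\nabla f(x^\star),w\rangle\le M^{-2}\|QL^\star Q\|\,|w|_Q+\zeta_\tau\|w\|.$$

Applying (8) twice and then Lemma 9 yields

$$\|w\|\le\frac{3\|QL^\star Q\|}{\sqrt{\gamma_\star}}+\frac{9M^2}{\gamma_\star}\zeta_\tau\le\frac{d_t}5+\frac{9M^2}{\gamma_\star}\zeta_\tau. \tag{9}$$

**Contraction.** We use the following guarantee (Beck, 2017, Theorem 10.34). Consider the sum of a convex function with a $\beta$-Lipschitz gradient and a closed proper convex function. After $k$ FISTA steps of size $1/\beta$ from $x_t$, the objective gap is at most $2\beta\|x_t-\hat x\|^2/(k+1)^2$.

With $\beta=3/m^2$ and $k\ge42\kappa/\sqrt{\gamma_\star}$, strong convexity gives

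$$\|x_{t+1}-\hat x\|\le\frac{2\sqrt{27}\,\kappa}{k\sqrt{\gamma_\star}}\|x_t-\hat x\|\le\tfrac14(d_t+\|w\|).$$

Hence $d_{t+1}\le\frac14d_t+\frac54\|w\|\le\frac12d_t+\frac{45}4M^2\zeta_\tau/\gamma_\star$. Iterating proves (5). ∎

## D Proof of Theorem 2

Throughout, $h\le1/100$, $\gamma_\star\le a\le1$, and $g_\star=(\frac12+50h)a$.

### D.1 One weight

Fix $L$ and $\Lambda$. Define

$$\begin{gathered}q(X)=a\langle W,X^2\rangle+\langle\Pi_+,XNX\rangle=\langle\mathcal K[X],X\rangle-\tfrac a2\|X\|^2,\\ Z=\mathcal K[L]-\tfrac a2L,\qquad \omega=-\langle\Pi_+,L^\star NL^\star\rangle.\end{gathered}$$

Lemma 10 gives $\omega\ge\frac\varepsilon2\|NL^\star\Pi_+\|^2$. It also gives $\|Q_\star XQ_\star\|^2\le\langle Q_\star,X(aI+N)X\rangle$ for every symmetric $X$. Sum the last inequality over $X=L$ and $X=A_l$. Using (4), the bound $\langle Q_\star,V\rangle\le\langle\Pi_+,V\rangle$, and Lemma 11(2)–(3), we obtain

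$$\begin{aligned}\|Q_\star DQ_\star\|^2+g_\star\Phi&\le a\langle Q_\star,H\rangle+\langle\Pi_+,V\rangle\\&\le a\|D\|^2+a\langle W,H\rangle+\langle\Pi_+,V\rangle-a\langle W,L^{\star2}\rangle\\&=a\|D\|^2+q(L)+\sum_lq(A_l)-q(L^\star)-\omega.\end{aligned}$$

Now $q(L)-q(L^\star)=2\langle Z,D\rangle-q(D)$ and $\sum_lq(A_l)=\operatorname{tr}(\mathcal K^\Omega\Lambda)-\frac a2\Phi$. Therefore

$$\begin{aligned}2\langle Z,D\rangle\ge{}&\|Q_\star DQ_\star\|^2+\langle\mathcal K[D],D\rangle-\tfrac32a\|D\|^2\\&+(1+50h)a\Phi-\operatorname{tr}(\mathcal K^\Omega\Lambda)+\omega.\end{aligned}$$

To bound $Z$, write it as a sum of four terms:

$$Z=\mathcal K[D]-\tfrac a2D+a\operatorname{sym}(WL^\star)+\operatorname{sym}(NL^\star\Pi_+).$$

Lemma 11 gives $\|\mathcal K[D]\|^2\le2\langle\mathcal K[D],D\rangle$ and $\|WL^\star\|^2\le\Phi+\|D\|^2$. So

$$\|Z\|^2\le8\langle\mathcal K[D],D\rangle+5a\|D\|^2+4a\Phi+8\omega/\varepsilon.$$

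Define the positive semidefinite form $b_{\mathcal K}(X)=\|Q_\star XQ_\star\|^2+(1-8h)\langle\mathcal K[X],X\rangle$. Combining the two bounds gives

$$2\langle Z,D\rangle-h\|Z\|^2\ge b_{\mathcal K}(D)-(\tfrac32+5h)a\|D\|^2+(1+46h)a\Phi-\operatorname{tr}(\mathcal K^\Omega\Lambda). \tag{10}$$

### D.2 Averaging and termination

Let $\Phi_j=\operatorname{tr}\Lambda_j$ and $\nu=(1+h)a$. On $[0,2]$ we have $e^{-hx}\le1-h(1-h)x$. The Golden–Thompson inequality $\operatorname{tr}e^{X+X'}\le\operatorname{tr}(e^Xe^{X'})$, valid for self-adjoint $X$ and $X'$, then gives

$$(1-h\nu)\Phi_{j+1}\le e^{-h\nu}\Phi_{j+1}\le\Phi_j-h(1-h)\operatorname{tr}(\mathcal K_j^\Omega\Lambda_j).$$

Sum over $j<k$ and divide by $h(1-h)k$. This yields

$$\frac1k\sum_{j<k}\operatorname{tr}(\mathcal K_j^\Omega\Lambda_j)\le\frac{(1+3h)a}k\sum_{j<k}\Phi_j+\frac{4\Phi_0-\Phi_k}{2hk}.$$

Average (10) over $j<k$ and use convexity of the squared norm. For every $k\ge1$,

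$$2\langle\bar Z,D\rangle-h\|\bar Z\|^2\ge b_{\bar{\mathcal K}}(D)-(\tfrac32+5h)a\|D\|^2+\frac{\Phi_k-4\Phi_0}{2hk}. \tag{11}$$

The left side is at most $\|D\|^2/h$, so $\Phi_k\le4\Phi_0+3k\|D\|^2$. If the stopping test fails at $k$, then $\Phi_k\ge\lambda e^{y}$ with $y=h^2ak$. Since $\Phi_0\le\lambda s_{\rm tot}$ and $\max\{1,y\}\le e^{y/2}$, failure implies

$$k\le\frac2{h^2a}\log\Big(4s_{\rm tot}+\frac{3\|D\|^2}{h^2a\lambda}\Big). \tag{12}$$

Thus the inner loop terminates.

### D.3 The accepted direction

At termination, write $b=b_{\bar{\mathcal K}}$. Then $b(X)\le3\|X\|^2$. By (4) and the stopping test, $b(A)\ge(\frac32+42h)a\|A\|^2$. Since $D=A-\Xi$, Young's inequality gives

$$b(D)\ge(1-h)b(A)-\tfrac1hb(\Xi)\ge(\tfrac32+40h)a\|A\|^2-\tfrac3h\|\Xi\|^2.$$

Likewise $\|A\|^2\ge(1-h)\|D\|^2-\|\Xi\|^2/h$, so

$$(\tfrac32+24h)a\|A\|^2\ge(\tfrac32+22h)a\|D\|^2-\tfrac2h\|\Xi\|^2.$$

Substituting both bounds into (11) yields

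$$2\langle\bar Z,D\rangle\ge h\|\bar Z\|^2+16ha\,d^2-\tfrac5h\|\Xi\|^2-\tfrac2h\lambda s_{\rm tot}. \tag{13}$$

### D.4 Contraction

Take $x=x_t$. The update and Lemma 8 can be written as

$$x_{t+1}=\operatorname{prox}_{\eta\mathcal R}(S-\eta G,\ L+\eta G-\alpha\bar Z),\qquad x^\star=\operatorname{prox}_{\eta\mathcal R}(x^\star+\eta\xi).$$

The proximal map is nonexpansive, so $d_{t+1}\le B+\eta\zeta_\tau$, where

$$\begin{aligned}B^2&=\|A-\eta G\|^2+\|D+\eta G-\alpha\bar Z\|^2\\&\le d_t^2-2\eta\langle G,\Xi\rangle+3\eta^2\|G\|^2-2\alpha\langle\bar Z,D\rangle+2\alpha^2\|\bar Z\|^2.\end{aligned}$$

By Lemma 7, the two terms containing $G$ sum to at most $-\|\Xi\|^2/(3\kappa^2)$. The parameters satisfy $5\alpha/h\le1/(3\kappa^2)$, $2\alpha\le h$ and $16\alpha ha=4\varrho$. Hence (13) gives $B^2\le(1-4\varrho)d_t^2+\lambda s_{\rm tot}$, and so

$$d_{t+1}\le(1-2\varrho)d_t+\varrho e_t+\eta\zeta_\tau.$$

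By induction,

$$d_t\le(1-\varrho)^t\max\{d_0,M\}+\frac{M^2\tau}2+\frac{2M^2}{3h^2a}\zeta_\tau.$$

Since $\tau\le\zeta_\tau/2$ and $a\ge\gamma_\star$, this proves (6).

Finally, $u\le v\le\tau$ implies $\zeta_\tau\le3p\tau$. Therefore $d_t/e_t\le\max\{1,d_0/M\}+3p/(h^2a)$. Inserting this into (12) gives the stated number of inner steps. ∎

## E Proof of Theorem 3

**Construction.** Split the coordinates into four equal groups, with normalized indicator vectors $x_1,y_1,x_2,y_2$. For $i=1,2$, let $\Omega$ join every vertex in the group of $x_i$ to every vertex in the group of $y_i$.

Let $X_\pm\in\mathbb R^{p\times2}$ have columns $(x_i\pm y_i)/\sqrt2$. Put $O=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and

$$U(\beta)=X_+\cos\beta+X_-O\sin\beta,\qquad P(\beta)=U(\beta)U(\beta)^\top.$$

Then $U(\beta)^\top U(\beta')=\cos(\beta-\beta')I$. So the anchor $P(\pi/4)$ is at angle $\phi$ from both $P^{(1)}=P(\pi/4-\phi)$ and $P^{(2)}=P(\pi/4+\phi)$. Moreover, $P^{(1)}-P^{(2)}=\sin(2\phi)\,C$, where

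$$C=X_+X_+^\top-X_-X_-^\top=\sum_i(x_iy_i^\top+y_ix_i^\top)\in\mathcal M_\Omega.$$

Set

$$L^{(i)}=\sigma P^{(i)},\qquad S^{(2)}=3I+C,\qquad S^{(1)}=S^{(2)}+\sigma\sin(2\phi)\,C.$$

The two precision matrices coincide and have spectrum in $[1,4]$. Every edge has weight at least $4/p$. Since $\|C\|=2$, the two pairs are at the stated distance.

**Transversality.** Fix $\beta=\pi/4\pm\phi$, and put $P=P(\beta)$ and $Q=I-P$. Let $\mathcal T$ be the tangent space at $\sigma P$. Let $\Pi$ project onto the span of the four indicators; it commutes with $Q$. Because $O$ has zero diagonal, $\|Qx_i\|^2=\|Qy_i\|^2=\frac12$ and $P_{jj}=2/p$.

Take $A\in\mathcal M_\Omega$ with zero diagonal and split it into blocks according to $\Pi$. The map $A\mapsto QAQ$ acts on each block separately.

- It fixes $(I-\Pi)A(I-\Pi)$.
- The block $\Pi A(I-\Pi)$ equals $\sum_i(x_iv_i^\top+y_iw_i^\top)$, where $v_1,w_1,v_2,w_2$ have disjoint supports. Its squared norm is therefore halved, as is that of its transpose.
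- The block $\Pi A\Pi$ equals $X_+\Delta X_+^\top-X_-\Delta X_-^\top$ for a diagonal $\Delta$, and has squared norm $2\|\Delta\|^2$. Since $Q\Pi=P(\beta+\pi/2)$, its image has norm
$$\|\sin^2\!\beta\,\Delta-\cos^2\!\beta\,O\Delta O\|\ge|\cos2\beta|\,\|\Delta\|=\sin(2\phi)\|\Delta\|.$$

Thus $\|\mathcal P_{\mathcal T}A\|^2\le(1-\frac12\sin^22\phi)\|A\|^2$. For diagonal $A$ we have instead $\|\mathcal P_{\mathcal T}A\|^2\le2\|PA\|^2=\frac4p\|A\|^2$. Passing to adjoints and adding the two orthogonal parts gives

$$\|\mathcal P_\Omega\mathcal P_{\mathcal T}\|_{\rm op}^2\le1-\tfrac12\sin^22\phi+4/p.$$

Since $\phi>\phi_\star$, we have $\frac12\sin^22\phi>g_\star$. For large $p$, the right side is therefore at most $1-g_\star=(1-\gamma_\star)^2$. ∎

## F Proofs for Section 4

**Proposition 4.** Let $Y_0=\mathcal P_\Omega\widehat\Theta-\widehat\Theta$ and $\Delta=k_\Omega q+\delta_{\rm op}$. The matrix

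$$Y_0-L^\star=\mathcal P_\Omega(\widehat\Theta-S^\star)-(\widehat\Theta-\Theta^\star)$$

has spectral norm at most $\Delta$. By Weyl's inequality, $\|(I-P_0)Y_0\|_{\rm op}\le\Delta$. Hence $\sigma_\star\sin\phi_0\le\|(I-P_0)L^\star\|_{\rm op}\le2\Delta$. ∎

**Corollary 5.** Let $Q'$ project onto $\ker L'$. Since $Q_\star Q'=Q_\star$, inequality (4) also holds for $Q'$. Lemma 9, applied to $L'$, therefore gives (8) and

$$\|QL^\star Q\|\le16\theta(d_t+\|L''\|)+\|L''\|\le16\theta d_t+\tfrac{16}{15}\|L''\|.$$

Using this bound in (9) adds $4\|L''\|/\sqrt{\gamma_\star}$ to the one-step recursion. Summing the geometric series at most doubles that term. ∎

**Corollary 6.** Theorem 1 is deterministic. On the stated event, $\tau\ge v$ and $u\le u_\delta$, so (5) gives the claim. ∎
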